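# Diversity estimation from correlated data: Optimal sample complexity for each class of criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Before adopting a selection criterion, a decision-maker may want to estimate from historical records how diverse its results will be. Borgs et al. (2019) bound the number of independent examples needed to do this for all criteria that accept at least a $c$ fraction of the population. Real records, however, often arrive in datasets, such as the applicants to one college, whose members are correlated. We extend their theorem to datasets of $m$ arbitrarily correlated examples, and we determine the number of datasets required, up to universal constants, for every nontrivial VC class of criteria. The answer depends on the VC dimension and on two counting functions, which we call width and depth. A weighted sample average attains it, and no estimator does better. For example, when a criterion is a cutoff on one of $d$ scores, the correct complexity term is $\log d+\log\log m$, whereas bounds based on VC dimension give $\log d\cdot\log m$ even for constant $c$. Our main tool is a packing bound for the averaged Jaccard distance between criteria.

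## Introduction

Suppose a network of colleges is choosing a common admissions rule. It has records from a random sample of its campuses, and for each candidate rule it wants to know the minority share of the class that a typical campus would admit. Applicants to the same campus resemble one another, so they cannot be treated as independent. Moreover, a rule may admit thousands of students at one campus, a handful at another, and nobody at a third. How many campuses must be sampled?

Borgs et al. (2019) study this question for a class $T$ of criteria with VC dimension $v$. Their main theorem concerns independent examples. It estimates the minority share to within $\epsilon$, with confidence $1-\delta$, for all criteria with acceptance probability at least $c$. Its proof gives the sample size
$$O\left(\frac{1}{c\epsilon^2}\left(v\log\frac1{c\epsilon}+\log\frac1\delta\right)\right).$$
(The statement has $\log(1/\epsilon)$ in place of $\log(1/(c\epsilon))$. We return to this after Corollary 1.) A second theorem treats datasets of $m$ correlated examples, without conditioning on acceptance, and has the complexity term $v\log(mv)$. Neither comes with a lower bound.

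We give one model that contains both settings, and we prove that its sample complexity is
$$\Theta\left(\frac{\Lambda+\log(1/\delta)}{c\epsilon^2}\right)$$
for an explicit combinatorial quantity $\Lambda$. The hidden constants do not depend on the class. For the network above, up to rounding,
$$\Lambda=v+\log W(m/c)+\log D(\log m).$$
The *width* $W(n)$ counts the ways a criterion can accept exactly one entry from each of $v$ lists of length $n$. The *depth* $D(n)$ counts the ways it can choose a first accepted entry from each list.

Our main contribution is the exact cost of correlation, jointly with the cost of a small $c$. Both enter through the width, but only correlation enters through the depth, and the depth is evaluated on lists of only logarithmic length. As a result, the known dependence on $m$ can be improved exponentially for one of the two admissions classes of Borgs et al., and cannot be improved for the other.

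### Related work

**Independent examples.** The relative deviation bound of Li, Long, and Srinivasan (2001) improves the complexity term above to $v\log(2/c)$. Giné and Koltchinskii (2006) replace $1/c$ inside the logarithm by Alexander's capacity, which is controlled by the star number (Hanneke and Yang, 2015). Local packing numbers and counts of small traces give further refinements for classification and $\epsilon$-nets (Dutta, Ezra, and Ghosh, 2016; Zhivotovskiy and Hanneke, 2018; Kupavskii and Zhivotovskiy, 2020). Our width is a count of this kind. Balsubramani et al. (2019) give data-dependent bounds for conditional probabilities, and Bressan et al. (2026) study the prediction of conditional averages. These works do not treat correlated datasets.

**Bags and clusters.** Sabato and Tishby (2012) prove that applying a Boolean function to bags of size $m$ raises the VC dimension to at most $O(v\log 2m)$, and that some classes attain this. Their counting argument also applies to our statistics. Together with Li, Long, and Srinivasan (2001), it gives the complexity term $v\log(2m)\log(2/c)$. Our $\Lambda$ is at most $O(v\log(2m/c))$, can be far smaller, and is matched by a lower bound for each class. The distinction between averaging over individuals and over clusters is familiar in biostatistics (Williamson, Datta, and Satten, 2003).

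**Techniques.** Comparing two sets through their first elements in a random order is the MinHash idea of Broder (1997). Lemma 1 adapts the linear-algebra proofs of Sauer's lemma (Frankl and Pach, 1983; Smolensky, 1997). Li (2026) proves a related length-independent bound for autoregressive traces. The extremal choice in Lemma 2 is the one used to find spread families (Alweiss et al., 2021). Separating a packing by a random sample is due to Dudley (1978), and the counting in Lemma 6 goes back to Cerlienco and Mureddu (1995). We prove the versions that we need.

## The general model and notation

An example is a pair $(x,z)\in X\times[0,1]$, where $x$ is observable and $z$ measures membership in the minority group. A criterion is a function $t:X\to\{0,1\}$, and it *accepts* $x$ if $t(x)=1$. The class $T$ has VC dimension $v$, with $1\le v<\infty$. We make the usual measurability assumptions, which hold if $T$ is countable.

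A *dataset* $E$ is a tuple of $m$ examples. We observe independent datasets $E^{(1)},\dots,E^{(N)}$ from an arbitrary distribution $\bar\mu$. Let $E_t$ be the set of entries of $E$ that $t$ accepts. Let $f(t,E)$ be the average of $z$ over $E_t$, or $0$ if $E_t$ is empty.

The user chooses a *cap* $\kappa\in\{1,\dots,m\}$. A dataset counts in proportion to its number of accepted examples, up to this cap, so its weight is
$$w_t(E)=\min\{1,|E_t|/\kappa\}.$$
We write $p(t)=\mathbb E[w_t(E)]$. The quantity to be estimated and its empirical version are
$$\theta(t)=\frac{\mathbb E[w_t(E)f(t,E)]}{p(t)},\qquad \hat\theta(t)=\frac{\sum_i w_t(E^{(i)})f(t,E^{(i)})}{\sum_i w_t(E^{(i)})}.$$
An estimator is *$(c,\epsilon,\delta)$-accurate* if, for every $\bar\mu$, with probability at least $1-\delta$ it is within $\epsilon$ of $\theta(t)$ for all $t\in T$ with $p(t)\ge c$.

**Notation.** We write $[k]=\{1,\dots,k\}$. Given $m$, $\kappa$ and $c\in(0,1]$, we set
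$$M=\lfloor m/\kappa\rfloor,\qquad q=\lfloor1/c\rfloor,\qquad \ell=\lfloor\log_2(M+1)\rfloor.$$
All constants are universal unless we say otherwise.

## General model instantiations

**Independent examples.** If $m=1$, then $p(t)=\Pr[t(x)=1]$ and $\theta(t)=\mathbb E[z\mid t(x)=1]$. This is the setting of Theorem 1 of Borgs et al., and $\hat\theta$ is their estimator.

**Pooled records.** If $\kappa=m$, then $\theta(t)$ is the same conditional expectation for a random member of a random dataset. The estimator averages $z$ over all accepted examples, which may now be correlated. Here $M=1$.

**A network of colleges.** If $\kappa=1$, then $p(t)=\Pr[E_t\ne\emptyset]$ and $\theta(t)=\mathbb E[f(t,E)\mid E_t\neq\emptyset]$. Every college that admits someone counts equally, and $M=m$. The case $c=1$ is the setting of Theorem 2 of Borgs et al.

## Diversity estimation guarantees

A *list* is a finite sequence of points of $X$, with repetitions allowed. The *pattern* of a criterion on lists $L_1,\dots,L_k$ is the vector whose $i$th entry is the first position of $L_i$ that it accepts, or $\infty$ if there is none. A pattern is *complete* if all its entries are finite. It is *isolating* if it is the pattern of a criterion that accepts exactly one position of each list.

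**Definition 1** (Width and depth)**.** Consider all choices of at most $v$ lists, each of length at most $n$. The width $W(n)$ is the largest number of isolating patterns of $T$ on such lists. The depth $D(n)$ is the largest number of complete patterns.

The empty collection of lists has one pattern, so $1\le W(n)\le D(n)\le n^v$. We define
$$\Lambda=v+\ln W(Mq)+\ln D(\ell).$$
In particular, $\Lambda=O(v\ln(2M/c))$. We can now state the upper bound. All proofs are in the appendix.

**Theorem 1.** *There is a constant $C$ such that for all $T$, $m$, $\kappa$, all $c\in(0,1]$ and all $\epsilon,\delta\in(0,1)$, the estimator $\hat\theta$ is $(c,\epsilon,\delta)$-accurate whenever*
$$N\ge \frac{C}{c\epsilon^2}\left(\Lambda+\ln\frac1\delta\right).$$

The theorem also holds with $\phi(f(t,E))$ in place of $f(t,E)$, for any 1-Lipschitz $\phi:[0,1]\to[0,1]$. This covers the diversity score of Borgs et al., which measures the distance of $f$ from a target share.

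### A matching lower bound

**Theorem 2.** *There is a constant $C'>0$ with the following property. Suppose that $T$ contains a nonconstant criterion, $Mq\ge2$, $\epsilon\le1/200$ and $\delta\le1/8$. Then every $(c,\epsilon,\delta)$-accurate estimator uses*
$$N\ge \frac{C'}{c\epsilon^2}\left(\Lambda+\ln\frac1\delta\right)$$
*datasets. This holds even if the estimator is randomized and knows the distribution of the observable attributes.*

The condition $Mq\ge2$ excludes only the case where $M=1$ and $c>1/2$. Some such condition is needed: when $m=c=1$, every eligible criterion accepts almost surely, and there is only one mean to estimate.

### University admissions

The first two classes below are those used in the experiments of Borgs et al.

**Corollary 1.** *The complexity term has the following orders.*

| Criteria | Order of $\Lambda$ |
|---|---|
| A cutoff $x[i]\ge b$ on one of $d$ scores | $\ln(2d)+\ln\ln(4M)$ |
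| Cutoffs $x[i]\ge b_i$ on all of $d\ge2$ scores | $d\ln(2M/c)$ |
| One score, with a separate cutoff for each of $d$ programs | $d\ln\ln(4M)$ |

Taking $m=1$ in the second row shows that a factor $\log(1/c)$ is necessary already for two scores. The statement of Theorem 1 of Borgs et al. therefore needs this factor, which its proof supplies. Its factor $\log(1/\epsilon)$ is never needed.

Only three growth rates are possible for a fixed class. Let $\mathfrak s$ be the supremum of the lengths of lists in which each position is the only one accepted by some criterion. Define $\mathfrak e$ in the same way, with "first" in place of "only". These are the star number and the eluder dimension relative to the zero function (Hanneke and Yang, 2015; Li et al., 2022).

**Corollary 2.** *Fix a class $T$ containing a nonconstant criterion. Up to constants depending on $T$, the term $\Lambda$ has order $1$ if $\mathfrak e<\infty$, order $\ln\ln(4M)$ if $\mathfrak s<\mathfrak e=\infty$, and order $\ln(2M/c)$ if $\mathfrak s=\infty$.*

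## Limitations

Our bounds are tight for each class, but they are worst-case over distributions, and a particular population may need less data. We allow any dependence within a dataset but none between datasets. Finally, we have not optimized the constants, and we do not give an algorithm for computing the width and depth of a general class.

## Conclusion

We determined how many datasets of correlated examples are needed to estimate the diversity of all sufficiently inclusive criteria in a given class. A weighted sample average is optimal up to a universal constant. Depending on the class, the cost of correlation is bounded, doubly logarithmic or logarithmic in the size of a dataset, and the VC dimension alone does not distinguish these cases.

## Proofs of diversity estimation guarantees

We use the following observation repeatedly. Suppose that $t$ has a complete pattern $y$, and we discard some lists and some positions other than the $y_i$. In each remaining list, $y_i$ is still the first accepted position. If it was the only accepted position, it remains so. Cutting each list into $a$ sublists therefore gives, for all integers $a,n\ge1$,
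$$W(an)\le a^vW(n),\qquad D(an)\le a^vD(n).\tag{1}$$

### Proof of Theorem 1

Lemmas 1–3 count patterns. Lemma 4 turns these counts into a packing bound, and Lemma 5 turns the packing bound into uniform convergence.

**Lemma 1.** *Let $S\subseteq T$ and let $L_1,\dots,L_k$ be lists. For $I\subseteq[k]$, let $n_I$ be the number of complete patterns of $S$ on $(L_i)_{i\in I}$. Then $S$ has at most $\sum_{|I|\le v}n_I$ patterns on $L_1,\dots,L_k$.*

*Proof.* Let $Y(t)$ be the pattern of $t$. The real functions on $S$ that depend only on $Y$ form a vector space whose dimension is the number of patterns. For $I\subseteq[k]$ and finite positions $y=(y_i)_{i\in I}$, let
$$u_{I,y}=\prod_{i\in I}\mathbf 1[Y_i=y_i].$$
These functions span the space, since $\mathbf 1[Y_i=\infty]=1-\sum_{j<\infty}\mathbf 1[Y_i=j]$.

Suppose that $|I|>v$. Then there is a vector $\sigma\in\{0,1\}^I$ such that no criterion satisfies $t(L_i[y_i])=\sigma_i$ for all $i\in I$. Hence
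$$\prod_{i:\sigma_i=1}\mathbf 1[Y_i=y_i]\prod_{i:\sigma_i=0}\Big(1-\sum_{j\le y_i}\mathbf 1[Y_i=j]\Big)=0$$
on $S$. Expanding this identity expresses $u_{I,y}$ as a linear combination of functions $u_{I',y'}$ with $\sum y'_i<\sum y_i$. By induction on this sum, the functions with $|I|\le v$ span the space. Exactly $\sum_{|I|\le v}n_I$ of them are nonzero. □

For a set $F$ of $k$-tuples, let $F_I$ be its projection onto the coordinates in $I$.

**Lemma 2.** *Let $F\subseteq A_1\times\dots\times A_k$, where each finite set $A_i$ is partitioned into at most $a$ blocks. Suppose that:*

1. *every product of $k$ sets of size at most $a^2$ contains at most $U$ members of $F$;*
2. *for every $I$, every product of blocks, one for each $i\in I$, contains at most $V$ members of $F_I$.*

*Then $|F|\le4^kUV^2$.*

*Proof.* Assume that $F\neq\emptyset$. For $y\in F$, let $n_I(y)$ be the number of members of $F$ that agree with $y$ on $I$. Assign to $y$ a set $I$ minimizing $n_I(y)a^{2|I|}$. Some $I$ is assigned to a subfamily $F'$ with $|F'|\ge2^{-k}|F|$. Let $R=|F'_I|$.

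Comparing $I$ with $\emptyset$ gives $n_I(y)\le|F|a^{-2|I|}$ for $y\in F'$, so $R\ge2^{-k}a^{2|I|}$. The second hypothesis gives $R\le a^{|I|}V$. Thus $R^2\le a^{2|I|}V^2\le2^kRV^2$, and so $R\le2^kV^2$.

Comparing $I$ with $I\cup\{j\}$ gives $n_{I\cup\{j\}}(y)\ge n_I(y)/a^2$ for $y\in F'$ and $j\notin I$. Among members of $F'$ with a given projection onto $I$, each other coordinate therefore takes at most $a^2$ values. The first hypothesis now gives $|F'|\le RU$, and the lemma follows. □

A *tiered list* is a list divided into consecutive blocks, called tiers. A complete pattern $y$ on tiered lists is *clean* if it is the pattern of a criterion that, for each $i$, accepts no other position in the tier of $y_i$.

**Lemma 3.** *On at most $v$ lists, each with at most $n$ positions and at most $a$ tiers, $T$ has at most $2^{46v}D(a)^9W(n)^2$ clean patterns.*

*Proof.* Apply Lemma 2 to the clean patterns, with the tiers as blocks. By the observation before (1), we may take $U=D(a^2)$ and $V=W(n)$. So there are at most $4^vD(a^2)W(n)^2$ clean patterns.

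Next let $b\geq1$ be an integer. Apply Lemma 2 to the complete patterns on lists of length at most $b^3$, each cut into at most $b$ blocks of length at most $b^2$. This gives $D(b^3)\le4^vD(b^2)^3$. For real $u\ge1$, take $b=\lceil\sqrt u\rceil$. Then $b^2\le8\lfloor u\rfloor$, so by (1),
$$D(\lfloor u^{3/2}\rfloor)\le2^{11v}D(\lfloor u\rfloor)^3.$$
Using this with $u=a^{3/2}$ and with $u=a$ gives $D(a^2)\le2^{44v}D(a)^9$. □

We compare criteria by the capped Jaccard distance
$$J_{t,t'}(E)=\frac{|E_t\,\Delta\, E_{t'}|}{\max\{\kappa,|E_t\cup E_{t'}|\}}\in[0,1].$$
For a distribution $Q$ over datasets, $Qu$ denotes the expectation of a function $u$.

**Lemma 4.** *Let $Q$ be a finitely supported distribution over datasets, let $r\ge c$, and let $\alpha\in(0,1]$. Suppose that a finite nonempty set $S\subseteq T$ satisfies $Qw_t\le r$ for all $t\in S$, and $QJ_{t,t'}\ge\alpha r$ for all distinct $t,t'\in S$. Then*
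$$\ln|S|=O(\Lambda+v\ln(1/\alpha)).$$

*Proof.* Let $s=2^h$ be the least power of two that is at least $m/\kappa$, and let $g=\lceil1/(8r)\rceil$. Then
$$s\le2M,\qquad h+1\le3\ell,\qquad g\le q,\qquad (g-1)r\le1/8\le gr.$$
To form a *segment*, draw $E\sim Q$, and then list the observable attributes of $s$ entries of $E$ drawn uniformly with replacement. A *random list* is a concatenation of $g$ independent segments. A fixed $t\in S$ accepts some position of a segment with probability at most
$$Q\min\{1,s|E_t|/m\}\le2Qw_t\le2r.\tag{2}$$

**Claim 1.** *Distinct $t,t'\in S$ have different patterns on a random list with probability at least $\alpha/32$.*

*Proof of Claim 1.* Say that a segment *separates* the two criteria if it has a position accepted by at least one of them, and the first such position is accepted by only one. Given $E$ with $n=|E_t\cup E_{t'}|>0$, this has probability
$$\big(1-(1-n/m)^s\big)\frac{|E_t\,\Delta\, E_{t'}|}{n}\ge\big(1-e^{-n/\kappa}\big)\frac{|E_t\,\Delta\, E_{t'}|}{n}\ge\frac12J_{t,t'}(E).$$
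So a segment separates them with probability at least $\alpha r/2$.

For $b\in[g]$, consider the event that both criteria reject all segments before the $b$th, and the $b$th separates them. By (2), its probability is at least $(1-4r(g-1))\alpha r/2\ge\alpha r/4$. These $g$ events are disjoint, and each forces different patterns. Their total probability is at least $g\alpha r/4\geq\alpha/32$. □

Let $\Pi=2^{46v}D(3\ell)^9W(2Mq)^2$. By (1), $\ln\Pi=O(\Lambda)$.

**Claim 2.** *On $k\le v$ independent random lists, the expected number of complete patterns of $S$ is at most $4^v\Pi$.*

*Proof of Claim 2.* Write $(b,j)$ for position $j$ of segment $b$. Take $\boldsymbol b\in[g]^k$ and $\boldsymbol j,\boldsymbol n\in[s]^k$ with $j_i\le n_i$ for all $i$. Let $B(\boldsymbol b,\boldsymbol j,\boldsymbol n)$ be the event that some $t\in S$ does all of the following in every list $i$:

- it accepts $(b_i,j_i)$;
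- it rejects the other positions among the first $n_i$ of segment $b_i$;
- it rejects every position of every other segment.

The segments of a list are exchangeable, and so are the positions within a segment. Hence the probability of this event depends only on $\boldsymbol n$. Call it $\beta(\boldsymbol n)$. Taking $\boldsymbol j=(1,\dots,1)$ shows that $\beta$ is nonincreasing in each coordinate.

Whether $(b_i,j_i)_{i\le k}$ is a pattern of $S$ is determined by the first $b_i$ segments of each list $i$. Condition on these segments. If the pattern occurs, choose the first criterion producing it, in a fixed ordering of $S$. By (2), this criterion rejects all later segments with conditional probability at least $(1-2r(g-1))^k\ge2^{-k}$. In that case $B(\boldsymbol b,\boldsymbol j,\boldsymbol j)$ holds. The expected number of complete patterns is therefore at most
$$2^kg^k\sum_{\boldsymbol j\in[s]^k}\beta(\boldsymbol j).\tag{3}$$

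Now rearrange each list into tiers $0,\dots,h$, placing $(b,j)$ in tier $\lceil\log_2j\rceil$. Let $j^+=2^{\lceil\log_2j\rceil}$, and apply this operation to vectors coordinatewise. On the event $B(\boldsymbol b,\boldsymbol j,\boldsymbol j^+)$, the positions $(b_i,j_i)$ form a clean pattern of the rearranged lists. These lists have $gs\le2Mq$ positions and at most $3\ell$ tiers. Taking expectations in Lemma 3 gives
$$g^k\sum_{\boldsymbol j\in[s]^k}\beta(\boldsymbol j^+)\le\Pi.\tag{4}$$
Finally, $\lceil j/2\rceil^+\le j$ for every $j\ge1$, and the map $j\mapsto\lceil j/2\rceil$ is at most two-to-one. By monotonicity, $\sum\beta(\boldsymbol j)\le2^k\sum\beta(\boldsymbol j^+)$. Together with (3) and (4), this proves the claim. □

Let $\lambda=\ln|S|$. We may assume that $\lambda\ge v$. Draw $K=\lceil64\lambda/\alpha\rceil\le65\lambda/\alpha$ independent random lists. By Claim 1, the probability that two members of $S$ have the same pattern on them is at most $\binom{|S|}2e^{-2\lambda}\le1/2$. So the expected number of patterns is at least $|S|/2$. Lemma 1 and Claim 2 give
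$$|S|/2\le(eK/v)^v\,4^v\,\Pi.$$
Taking logarithms,
$$\lambda\le\ln(2\Pi)+v\ln(260e/\alpha)+v\ln(\lambda/v).$$
The last term is at most $\lambda/e$, which proves Lemma 4. □

Write $P=\bar\mu$, and let $P_N$ be the empirical distribution of the $N$ datasets.

**Lemma 5.** *Let $(G_t)_{t\in T}$ be functions of a dataset with $0\le G_t\le w_t$ and $|G_t-G_{t'}|\le J_{t,t'}$. Let $\epsilon,\delta\in(0,1)$ and $N\ge C_0(\Lambda+\ln(1/\delta))/(c\epsilon^2)$, where $C_0$ is a sufficiently large constant. With probability at least $1-\delta$, every $t\in T$ satisfies*
$$|P_NG_t-PG_t|\le\epsilon\,(c+Pw_t+P_Nw_t).\tag{5}$$

*Proof.* We first symmetrize. Let $P'_N$ be the empirical distribution of an independent sample $E'^{(1)},\dots,E'^{(N)}$, and let $Q=(P_N+P'_N)/2$. Suppose that the first sample violates (5) at some $t$, and fix that $t$. Since $\operatorname{Var}G_t\le Pw_t$, Chebyshev's inequality gives
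$$\Pr\left[|P'_NG_t-PG_t|>\tfrac\epsilon2(c+Pw_t)\right]\le\frac1{Nc\epsilon^2}\le\frac14.$$
By Markov's inequality, $P'_Nw_t>4Pw_t$ with probability at most $1/4$. If neither event occurs, then $|P_NG_t-P'_NG_t|>\frac\epsilon4(c+Qw_t)$.

Swapping $E^{(i)}$ with $E'^{(i)}$ preserves both $Q$ and the joint distribution. For independent uniform signs $\xi_i$, let
$$Z(u)=\frac1N\sum_{i=1}^N\xi_i\big(u(E^{(i)})-u(E'^{(i)})\big).$$
It suffices to prove that, for any fixed pair of samples, with probability at least $1-\delta/2$ over the signs,
$$|Z(G_t)|\le\tfrac\epsilon4(c+Qw_t)\quad\text{for all }t\in T.\tag{6}$$
By Hoeffding's inequality, for every function $u$ and every $\tau>0$,
$$\Pr\left[|Z(u)|>\sqrt{8\tau\, Q(u^2)/N}\right]\le2e^{-\tau}.\tag{7}$$

We now apply chaining. For $i\ge0$, let $r_i=2^ic$ and $T_i=\{t:Qw_t\le r_i\}$. For $j\ge0$, let $S_{ij}$ be a maximal subset of $T_i$ whose distinct members satisfy $QJ_{t,t'}\ge2^{-j}r_i$. By Lemma 4, $|S_{ij}|\le e^{C_1\Lambda(j+1)}$ for a constant $C_1$.

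By maximality, each $t\in T_i$ has an approximation $t_j\in S_{ij}$ with
$$Q\big((G_t-G_{t_j})^2\big)\le QJ_{t,t_j}\le2^{-j}r_i.$$
Put $u_0=G_{t_0}$ and $u_j=G_{t_j}-G_{t_{j-1}}$ for $j\geq1$. Then $G_t=\sum_ju_j$ on the support of $Q$, and $Q(u_j^2)\le6\cdot2^{-j}r_i$. As $t$ ranges over $T_i$, there are at most $e^{2C_1\Lambda(j+1)}$ possible functions $u_j$.

Apply (7) to all these functions, with
$$\tau_{ij}=2C_1\Lambda(j+1)+i+j+\ln(12/\delta).$$
The total failure probability is at most $\frac\delta6\sum_{i,j\ge0}e^{-i-j}<\delta/2$. Outside the failure event, every $i$ and every $t\in T_i$ satisfy
$$|Z(G_t)|\le\sum_{j\ge0}\sqrt{\frac{48\cdot2^{-j}r_i\tau_{ij}}N}\le C_2\sqrt{\frac{r_i(\Lambda+i+\ln(1/\delta))}N}\le C_2\,r_i\sqrt{\frac{\Lambda+\ln(1/\delta)}{cN}}.$$
The last step uses $\Lambda\ge1$ and $1+i\le2^i$. For large $C_0$, the right side is at most $\epsilon r_i/8$. The least $i$ with $t\in T_i$ has $r_i\le2(c+Qw_t)$, which proves (6). □

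*Proof of Theorem 1.* We check that $G_t=w_tf(t,\cdot)$ satisfies the hypotheses of Lemma 5. For a set $A$ of entries of $E$, let $z(A)$ be the sum of their protected attributes. Put $n_A=\max\{\kappa,|A|\}$ and $F(A)=z(A)/n_A\in[0,1]$, so that $G_t(E)=F(E_t)$. If $A\subseteq U$, then
$$F(U)-F(A)=\frac{z(U\setminus A)}{n_U}-F(A)\frac{n_U-n_A}{n_U}.$$
This is a difference of two numbers in $[0,|U\setminus A|/n_U]$. Taking $U=E_t\cup E_{t'}$, with $A=E_t$ and then $A=E_{t'}$, gives $|G_t-G_{t'}|\le J_{t,t'}$. The same computation with every $z$ equal to $1$ gives $|w_t-w_{t'}|\le J_{t,t'}$.

Apply Lemma 5 to $(G_t)$ and to $(w_t)$, with parameters $\epsilon/10$ and $\delta/2$. Let $p=p(t)\ge c$ and $\hat p=P_Nw_t$. Both $|\hat p-p|$ and $|P_NG_t-PG_t|$ are at most $\frac\epsilon{10}(2p+\hat p)$. The first of these bounds implies $p\le2\hat p$. Hence $\hat p>0$, and both errors are at most $\epsilon\hat p/2$. Since $PG_t=\theta(t)p$ and $\theta(t)\in[0,1]$,
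$$\hat p\,|\hat\theta(t)-\theta(t)|\le|P_NG_t-PG_t|+\theta(t)|p-\hat p|\le\epsilon\hat p.$$
This proves the theorem.

For the extension to a 1-Lipschitz $\phi$, note that
$$|w\phi(f)-w'\phi(f')|\le|w-w'|+w'|f-f'|\le2|w-w'|+|wf-w'f'|.$$
The same argument therefore applies to $G_t=w_t\phi(f(t,\cdot))/3$, with $\epsilon/3$ in place of $\epsilon$. □

### Proof of Theorem 2

We use two standard testing inequalities (see Tsybakov, 2009, Chapter 2), together with the bound $\mathrm{KL}\le\chi^2$.

- *Bretagnolle–Huber.* The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.
- *Fano.* Let $y$ be uniform on a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$, and let $P_0$ be any distribution. An observation from $P_y$ identifies $y$ with probability at most $(\max_y\mathrm{KL}(P_y\|P_0)+\ln2)/\ln|\mathcal Y|$.

A nonempty set of $k$-tuples is a *tree of type* $(b_1,\dots,b_k)$ if, for each $i$, every prefix of length $i-1$ of a member extends to exactly $b_i$ prefixes of length $i$. Its size is $\prod b_i$.

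**Lemma 6.** *Every finite nonempty set $F$ of $k$-tuples contains a tree of size at least $\sqrt{|F|/2^k}$.*

*Proof.* We show by induction on $k$ that $F$ contains trees of at least $|F|$ different types. This is trivial for $k=0$. For $k\ge1$, let $F^{(b)}$ be the set of prefixes of length $k-1$ that have at least $b$ extensions in $F$. A tree of type $(b_1,\dots,b_{k-1})$ in $F^{(b)}$ extends to a tree of type $(b_1,\dots,b_{k-1},b)$ in $F$. This gives at least $\sum_{b\ge1}|F^{(b)}|=|F|$ types.

If the largest tree has size $B$, then each of these types has $B^2/\prod b_i^2\ge1$. Summing over types gives $|F|\le B^2(\sum_{b\ge1}b^{-2})^k\le2^kB^2$. □

We consider two kinds of trees, both on at most $v$ lists. A *width tree* consists of isolating patterns on lists of length at most $Mq$. A *depth tree* consists of complete patterns on lists of length at most $\ell$. Let $\mathcal R$ be a largest tree of either kind, and put $H=\ln|\mathcal R|$.

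By Lemma 6, both $W(Mq)$ and $D(\ell)$ are at most $2^ve^{2H}$. Since $Mq\ge2$, pairing up the points of a shattered set gives a width tree of size $2^{\lfloor v/2\rfloor}$. Hence $v=O(1+H)$, and
$$\Lambda=O(1+H).\tag{8}$$
Fix a $(c,\epsilon,\delta)$-accurate estimator that uses $N$ datasets.

**Claim 3.** $N\ge\ln(1/\delta)/(300c\epsilon^2)$.

*Proof.* Choose $t,x_0,x_1$ with $t(x_0)=0$ and $t(x_1)=1$. With probability $1-c$, let the dataset consist of $m$ copies of $(x_0,0)$. Otherwise, let it consist of $m$ copies of $(x_1,z)$, where $z$ is Bernoulli with mean $\frac12\pm2\epsilon$. Under both choices of sign, $p(t)=c$. The two values of $\theta(t)$ differ by $4\epsilon$, so the estimator yields a test with both errors at most $\delta$.

The divergence per dataset is at most $16c\epsilon^2/(\frac14-4\epsilon^2)\le100c\epsilon^2$. Thus $4\delta\ge e^{-100Nc\epsilon^2}$. Finally, $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le1/8$. □

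**Claim 4.** *If $H\ge20$, then $N=\Omega(H/(c\epsilon^2))$.*

*Proof.* Let $\mathcal R$ have type $(b_1,\dots,b_k)$ on lists $L_1,\dots,L_k$. For $y\in\mathcal R$, choose a criterion $t_y$ with pattern $y$. For a width tree, choose it to accept exactly one position of each list.

*A separated subfamily.* Define a probability distribution $\nu$ on $[k]$ by $\nu(i)=(\ln b_i)/H$. Fix $y\in\mathcal R$ and let $Y$ be uniform on $\mathcal R$. Given its earlier coordinates, $Y_i$ equals $y_i$ with probability at most $1/b_i$. Since $2-1/b\le b^{3/5}$ for every integer $b\geq1$,
$$\mathbb E\exp\big(H\,\nu\{i:Y_i=y_i\}\big)=\mathbb E\prod_ib_i^{\mathbf 1[Y_i=y_i]}\le\prod_i(2-1/b_i)\le e^{3H/5}.$$
By Markov's inequality, at most an $e^{-H/5}$ fraction of $\mathcal R$ agrees with $y$ on a set of $\nu$-measure at least $4/5$.

Let $i_0$ be the first index with $b_{i_0}\ge2$. Coordinate $i_0$ takes exactly $b_{i_0}$ values on $\mathcal R$, each equally often. Let $x_0$ be the point of $L_{i_0}$ at the smallest of these positions. Then $t_y(x_0)=0$ for at least half of the members $y$. Choosing greedily among these members gives a set $\mathcal Y$ with $|\mathcal Y|\ge\frac12e^{H/5}$ and
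$$\nu\{i:y_i\ne y'_i\}\ge1/5\quad\text{for all distinct }y,y'\in\mathcal Y.\tag{9}$$

*A reference distribution.* Under $P_0$, draw $i\sim\nu$, an independent uniform $a\in[q]$, and independent uniform signs $\xi_j$ for the positions of $L_i$. Let $e_j$ be the example $(L_i[j],(1+\xi_j)/2)$. Form a dataset as follows.

- For a width tree, fix in advance a partition of each list into $q$ possibly empty parts of size at most $M$. Include $\kappa$ copies of $e_j$ for each $j$ in part $a$ of $L_i$.
- For a depth tree, if $a=1$, include $\kappa2^{\ell-j}$ copies of $e_j$ for each position $j$ of $L_i$. If $a\ne1$, include nothing.

In both cases we have used at most $\kappa M\le m$ entries, since $2^\ell-1\le M$. Fill the remaining entries with $(x_0,0)$.

For $y\in\mathcal Y$ and each $i$, the weight $w_{t_y}(E)$ equals $1$ for exactly one value of $a$ and equals $0$ for the others. Define
$$\psi_y=w_{t_y}(E)\big(2f(t_y,E)-1\big)\in[-1,1].$$
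Given $(i,a)$, this is a linear combination of the signs, so its conditional mean is zero. Also, $P_0(\psi_y^2)\le1/q$.

Suppose that $y_i<y'_i$, and consider the value of $a$ for which position $y_i$ is included. The coefficient of $\xi_{y_i}$ in $\psi_{y'}$ is zero, because $t_{y'}$ rejects that position. Its coefficient in $\psi_y$ is $1$ for a width tree. For a depth tree it exceeds $1/2$, because position $y_i$ has more copies than all later positions together. The case $y_i>y_i'$ is symmetric. By orthonormality of the signs and (9),
$$P_0\big((\psi_y-\psi_{y'})^2\big)\ge\frac15\cdot\frac1q\cdot\frac14=\frac1{20q}.\tag{10}$$

*The alternatives.* Let $\eta=200\epsilon\le1$, and let $P_y$ be the distribution of $(i,a,\xi)$ with density $1+\eta\psi_y$ relative to $P_0$. The distribution of $(i,a)$, and hence of the observable attributes, is unchanged. So under $P_y$, every $u\in\mathcal Y$ has $p(t_u)=1/q\ge c$, and the target value is
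$$\theta_y(t_u)=\frac12+\frac q2P_y\psi_u=\frac12+\frac{q\eta}2P_0(\psi_y\psi_u).$$
For distinct $y,y'\in\mathcal Y$, (10) gives
$$\big(\theta_y(t_y)-\theta_{y'}(t_y)\big)+\big(\theta_{y'}(t_{y'})-\theta_y(t_{y'})\big)=\frac{q\eta}2P_0\big((\psi_y-\psi_{y'})^2\big)\ge5\epsilon.$$
One of the two differences therefore exceeds $2\epsilon$. It follows that the estimator identifies $y$ with probability at least $1-\delta\ge7/8$.

On the other hand, $\mathrm{KL}(P_y\|P_0)\le\eta^2/q\le2c\eta^2$. Fano's inequality for $N$ independent observations gives
$$2Nc\eta^2\ge\frac78\left(\frac H5-\ln2\right)-\ln2\ge\frac H{10},$$
which proves the claim. □

*Proof of Theorem 2.* If $H<20$, then $\Lambda=O(1)$ by (8), and Claim 3 suffices. Otherwise, combine (8) with Claims 3 and 4. □

### Proofs of the corollaries

*Proof of Corollary 1.* We use throughout that $1+\ln\ell=\Theta(\ln\ln(4M))$.

For a cutoff on one of $d$ scores, the accepted subsets of any $n$ points form $d$ chains. There are therefore at most $dn+1$ such subsets, and at most $dv+1$ of size at most $v$. This gives
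$$2^v\le dv+1,\qquad W(n)\le dv+1,\qquad D(\ell)\le dv\ell+1.$$
In particular, $v=O(\ln 2d)$. Conversely, $\lfloor\log_2d\rfloor$ points can be shattered by devoting one score to each subset. A list with increasing first score shows that $D(\ell)\ge\ell$.

For cutoffs on all $d$ scores, $v=d$, so $\Lambda=O(d\ln(2M/c))$. For $i\le\lfloor d/2\rfloor$ and $j\in[n]$, let the $j$th point of $L_i$ have scores $j$ and $n+1-j$ in coordinates $2i-1$ and $2i$, and score $n$ elsewhere. Given any $y\in[n]^{\lfloor d/2\rfloor}$, use the cutoffs $y_i$ and $n+1-y_i$ in these coordinates, and $0$ in the remaining coordinate if there is one. This criterion accepts exactly position $y_i$ of each $L_i$. Hence $W(n)\ge n^{\lfloor d/2\rfloor}$, which gives the matching lower bound.

For separate cutoffs, $X=[d]\times\mathbb R$, and a criterion accepts $(i,x)$ if $x\ge b_i$. Here $v=d$. On a finite set, the accepted subset is determined by the number of points accepted in each program. An isolating criterion accepts at most $d$ points of the lists, so $W(n)\le\binom{2d}d\le4^d$. Taking one increasing list per program gives $D(\ell)=\ell^d$. □

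*Proof of Corollary 2.* In any one list, the positions that occur in isolating patterns form a sublist of the kind that defines $\mathfrak s$. Likewise, the positions that occur in complete patterns form a sublist of the kind that defines $\mathfrak e$. Using a single list for the lower bounds, we obtain
$$\min\{n,\mathfrak s\}\le W(n)\le\min\{n,\mathfrak s\}^v,\qquad\min\{n,\mathfrak e\}\le D(n)\le\min\{n,\mathfrak e\}^v.$$
Since $1\le\mathfrak s\le\mathfrak e$, the three cases follow from the definition of $\Lambda$. □
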